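\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcolumntype{Y}{>{\raggedright\arraybackslash}X}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ptar}{\pi_{\mathrm{tar}}}
\newcommand{\pihat}{\hat{\pi}}
\newcommand{\Vhat}{\hat{V}}
\newcommand{\Fhat}{\hat{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
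\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{An Elementary Proof of Kinetic Trapping\\ for Unconstrained Interatomic Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Machine-learned interatomic potentials are fitted to energies and forces and then used for sampling. Ananth and Yue recently proved that an excellent fit does not guarantee good sampling. A smooth potential can have errors exponentially small in the dimension, interpolate its training data, and still trap kinetic Langevin dynamics for an exponentially long time. Their proof rests on an exit-time estimate obtained from a Green's function, Dudley's chaining and the Borell--TIS inequality. We give a short proof that uses none of these. We drive the simulation and a stationary oscillator with the same noise, observe that the energy of their difference cannot increase, and bound the stationary path by the fundamental theorem of calculus and Markov's inequality. One construction then gives both of their trapping theorems in full, with constants independent of the friction. We also include a compact version of their proof of equilibrium mismatch.
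\end{abstract}

\section{Introduction}

A machine-learned interatomic potential replaces an expensive reference energy in a molecular dynamics simulation. It is judged during training by its energy and force errors on typical configurations. What matters afterwards is the distribution that the simulation produces.

\citet{ananth2026} showed that these two criteria can disagree almost completely in high dimension $d$. Their central result is \emph{kinetic trapping}. Even for a Gaussian target, there is a learned potential with bounded Hessian and errors $e^{-\Omega(d)}$ whose dynamics stays at total variation distance $1-e^{-\Omega(d)}$ from the target for a time $e^{\Omega(d)}$. This happens from a displaced initialization (their Theorem~4.1), and also from training configurations that are fitted exactly (their Theorem~4.2).

The hard step in both theorems is to show that a stiff, noisy oscillator remains in a ball for an exponentially long time. The original argument treats the position as a Gaussian process indexed by time and direction, and bounds its supremum by chaining. This leads us to ask: \emph{Does kinetic trapping need any theory of Gaussian suprema?}

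It does not, because inertia helps. Noise enters only through the velocity, so the position is continuously differentiable, and its maximum can be bounded by integrating a derivative. For a stationary oscillator, the expectation of that integral is a single Gaussian integral. Our contributions are the following.

\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{An elementary exit-time bound:}
Lemma~\ref{lem:exit} follows from one energy identity and one application of Markov's inequality. It is explicit, holds in every dimension, and does not involve the friction.

\item \textbf{One construction for both trapping theorems:}
We add a truncated spring to the target potential, either at the origin or at each training point. The spring is nonnegative, which makes the accuracy of the learned equilibrium a one-line observation.

\item \textbf{Weaker hypotheses from the same argument:}
Theorems~\ref{thm:trap} and~\ref{thm:data} allow a displacement $\xi\sqrt d$ with any $\xi>0$ in place of $\xi>5$, and $e^{o(d)}$ training points in place of polynomially many. The horizon $e^{cd}$ may have any prescribed rate $c$, and a single potential works for every friction $\gamma\ge0$.
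\end{itemize}

The simplification we claim concerns the two trapping theorems. For completeness we also prove the equilibrium-mismatch theorem (Theorem~\ref{thm:mismatch}). Its original proof was already short, and we only shorten one computation in it. We do not revisit the sufficient conditions or the local models of \citet{ananth2026}, and we assume no result of that paper.

\section{Related work}

\citet{cao2026} proved the corresponding failures for overdamped Langevin dynamics with an inexact score. The idea of hiding a stiff linear restoring force in balls of small target mass, including balls around the training points, is theirs. \citet{ananth2026} carried it to kinetic dynamics with conservative forces, energy errors and exact interpolation. We know of no other proof in that setting. Our potential for Theorem~\ref{thm:data} is theirs, up to the radii, stiffness and cutoff, although we write it differently. Lemma~\ref{lem:bump}(c) is a special case of their Theorem~4.6(ii).

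Both devices in our exit-time proof are classical. Synchronous coupling is a standard route to convergence rates for kinetic Langevin dynamics \citep{cheng2018}. We need only that the distance does not increase, so the ordinary mechanical energy is enough. Controlling the maximum of a smooth stationary process through its derivative goes back to \citet{rice1944}; see \citet{azais2009} for the general theory and \citet[Lemma~A.1]{butucea2022} for a similar pathwise argument for scalar Gaussian processes. Our contribution is to combine the two devices in place of chaining. Sharp transition times for kinetic Langevin dynamics at low temperature are studied by \citet{lee2025}. Here the temperature is fixed and the dimension grows.

\section{Background}

\subsection{Setup and notation}

We follow the notation of \citet{ananth2026}. The reference potential $V:\R^d\to\R$ has force $F=-\nabla V$ and Boltzmann distribution $\ptar\propto e^{-\beta V}$. A learned potential $\Vhat$ has force $\Fhat=-\nabla\Vhat$ and Boltzmann distribution $\pihat\propto e^{-\beta\Vhat}$. The open Euclidean ball is $\Ball(z,r)$, and $\TV(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$.

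The symbol $e^{-\Omega(d)}$ denotes a quantity that is at most $e^{-\varepsilon d}$ for all $d\ge d_0$, where $\varepsilon>0$ and $d_0$ depend only on the parameters held fixed. We say that $\Vhat$ has \emph{exponentially small errors} if, for each fixed $p\ge1$,
\[
\big(\E_{\ptar}|\Vhat-V|^p\big)^{1/p}\le e^{-\Omega(d)}
\qquad\text{and}\qquad
\big(\E_{\ptar}\norm{\Fhat-F}^p\big)^{1/p}\le e^{-\Omega(d)}.
\]

\subsection{Langevin sampling}

The simulation with friction $\gamma$ is
\begin{equation}\label{eq:langevin}
\dd x_t=v_t\,\dd t,\qquad
\dd v_t=\Fhat(x_t)\,\dd t-\gamma v_t\,\dd t+\sqrt{2\gamma/\beta}\,\dd B_t,
\end{equation}
where the standard Brownian motion $B$ is independent of $(x_0,v_0)$. The law of $x_T$ is $\pihat_T$. Every potential below has a bounded Hessian, so its force is Lipschitz with the same bound and \eqref{eq:langevin} has a unique strong solution.

\subsection{Harmonic target}

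The trapping theorems concern the Einstein crystal
\begin{equation}\label{eq:harmonic}
V(x)=\tfrac12\norm{x-\mu}^2,\qquad \beta=1,\qquad \ptar=\N(\mu,I_d).
\end{equation}
Attaching a spring at a point $z$ gives another harmonic potential. For $\omega\ge1$,
\begin{equation}\label{eq:spring}
\nabla\Big(V(x)+\tfrac12(\omega^2-1)\norm{x-z}^2\Big)=\omega^2(x-w),
\qquad w:=z+\frac{\mu-z}{\omega^2}.
\end{equation}
The new oscillator has frequency $\omega$, and its center $w$ is close to $z$ when $\omega$ is large.

\section{Results}

Each theorem below contains the theorem of \citet{ananth2026} with the same number. Table~\ref{tab:compare} shows where the proofs of trapping differ. Complete proofs are in the appendices.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs of kinetic trapping.}
\label{tab:compare}
\medskip
\begin{tabularx}{\textwidth}{@{}p{0.2\textwidth}YY@{}}
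\toprule
\textbf{Step} & \textbf{Ananth and Yue} & \textbf{This paper}\\
\midrule
Initial condition & Explicit solution in the underdamped regime & The energy of a difference does not increase\\[2pt]
Fluctuations & Green's function increments, covering numbers, Dudley's bound, Borell--TIS, union bound over time windows & Integrate one derivative and apply Markov's inequality\\[2pt]
Potential & Two constructions, verified separately & One truncated spring\\[2pt]
Accurate equilibrium & An argument for each construction & $\Vhat\ge V$ by definition\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Kinetic trapping from a displaced initialization}

In the first setting, the simulation starts from a standard Gaussian and the target is centered elsewhere.

\begin{theorem}\label{thm:trap}
Fix $\xi,c>0$, and let $V$ be as in \eqref{eq:harmonic} with $\norm\mu=\xi\sqrt d$. There are a constant $H=H(\xi,c)$ and a potential $\Vhat\in C^\infty(\R^d)$ with $\sup_x\norm{\nabla^2\Vhat(x)}_{\rm op}\le H$ for which the following hold.
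\begin{enumerate}[label=\emph{(\roman*)},leftmargin=*,itemsep=1pt]
\item $\Vhat$ has exponentially small errors.
\item If $x_0,v_0$ are independent $\N(0,I_d)$ vectors, then, uniformly in $\gamma\ge0$ and $0\le T\le e^{cd}$,
\[
\TV(\pihat_T,\ptar)\ge1-e^{-\Omega(d)}.
\]
\item $\Vhat\ge V$ everywhere, and $\TV(\pihat,\ptar)\le e^{-\Omega(d)}$.
\end{enumerate}
\end{theorem}

By (ii) and (iii), the simulation also stays far from its own equilibrium $\pihat$ until time $e^{cd}$. The failure is therefore one of slow mixing, as in Proposition~G.1 of \citet{ananth2026}.

\paragraph{Proof sketch:}
We attach a stiff spring at the origin and switch it off outside a ball that is typical for $x_0$ and rare for $\ptar$. Where the spring is fully on, $(\omega(x_t-w),v_t)$ solves a linear equation that preserves $\N(0,I_{2d})$. Let $(Q_t,U_t)$ be a stationary solution driven by the same noise. The difference of the two solutions is a damped oscillator without noise, so its norm never exceeds its initial value, which we control. It remains to bound $Q$. With $f(y)=e^{\norm y^2/4}$, stationarity gives
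\[
\E\sup_{t\le T}f(Q_t)\le\E f(Q_0)+\omega T\,\E\big|\inner{\nabla f(Q_0)}{U_0}\big|\le(1+\omega T\sqrt d)\,2^{d/2}.
\]
Thus $\norm{Q_t}=O(\sqrt d)$ until time $e^{cd}$ with high probability. In the original coordinates this is a fluctuation of size $O(\sqrt d/\omega)$, which is too small to cause an exit when $\omega$ is a large constant. Appendices~\ref{app:exit} and~\ref{app:trap} give the details.

\subsection{Kinetic trapping from interpolated training data}

A spring has zero energy and zero force at the point where it is attached. We can therefore attach one at every training point without changing the fit there.

\begin{theorem}\label{thm:data}
Fix $c>0$ and a sample size $n=n(d)=e^{o(d)}$, for example $n=\mathrm{poly}(d)$. Let $V$ be as in \eqref{eq:harmonic} with any $\mu\in\R^d$, and draw $z_1,\dots,z_n$ independently from $\ptar$. There is a constant $H=H(c)$ such that, with probability at least $1-e^{-\Omega(d)}$ over this draw, some $\Vhat\in C^\infty(\R^d)$ with $\sup_x\norm{\nabla^2\Vhat(x)}_{\rm op}\le H$ has the following properties.
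\begin{enumerate}[label=\emph{(\roman*)},leftmargin=*,itemsep=1pt]
\item $\Vhat(z_i)=V(z_i)$ and $\Fhat(z_i)=F(z_i)$ for all $i$.
\item $\Vhat$ has exponentially small errors.
\item If $x_0\sim\frac1n\sum_i\delta_{z_i}$ and $v_0\sim\N(0,I_d)$, then, uniformly in $\gamma\ge0$ and $0\le T\le e^{cd}$,
\[
\TV(\pihat_T,\ptar)\ge1-e^{-\Omega(d)}.
\]
\item $\Vhat\ge V$ everywhere, and $\TV(\pihat,\ptar)\le e^{-\Omega(d)}$.
\end{enumerate}
\end{theorem}

The only further input is that two independent samples are rarely within distance $\sqrt d$ of each other. This keeps the springs apart, and it also shows that a fresh sample rarely meets one (Appendix~\ref{app:data}).

\subsection{Equilibrium mismatch for general targets}

Replacing the spring by a deep well moves the equilibrium itself. The hypotheses are those of \citet{ananth2026} and are restated in Appendix~\ref{app:mismatch}, where $L$, $\theta$ and $\kappa$ are defined.

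\begin{theorem}\label{thm:mismatch}
Fix $\beta,\gamma,\kappa_2>0$, and let $V$ satisfy Assumptions~\ref{ass:confine} and~\ref{ass:conc}. There are a constant $H'$ independent of $d$ and a potential $\Vhat\in C^\infty(\R^d)$ with $\sup_x\norm{\nabla^2\Vhat(x)}_{\rm op}\le L+H'$ for which the following hold.
\begin{enumerate}[label=\emph{(\roman*)},leftmargin=*,itemsep=1pt]
\item $\Vhat$ has exponentially small errors.
\item The dynamics \eqref{eq:langevin} is geometrically ergodic. Its only invariant law is the Gibbs measure $\pihat\otimes\N(0,\beta^{-1}I_d)$, and
\[
\TV(\pihat,\ptar)\ge1-e^{-\kappa d}-e^{-\kappa_2d}.
\]
\item From any initial law, $\TV(\pihat_t,\ptar)\to\TV(\pihat,\ptar)$ as $t\to\infty$.
\end{enumerate}
In addition, $\norm{\Vhat-V}_\infty=O(d/\beta)$, and $\Vhat-V$ vanishes off a ball of radius $2\theta\sqrt d$ whose target mass is at most $e^{-\kappa d}$.
\end{theorem}

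\section{Conclusion}

Kinetic trapping follows from three properties of a thermostatted harmonic oscillator. It preserves a Gaussian measure, its position is differentiable in time, and two copies with the same noise never move apart in the energy norm. These hold at every friction, so one potential traps the simulation in the Hamiltonian case $\gamma=0$ and under arbitrarily strong damping. As in the original work, the potentials are worst-case examples, and we make no claim that training produces them.

\begin{thebibliography}{9}
\small

\bibitem[Ananth and Yue(2026)]{ananth2026}
P.~Ananth and S.~Yue.
On the theoretical limits of learning unconstrained interatomic potentials.
arXiv:2610.15078, 2026.

\bibitem[Aza\"is and Wschebor(2009)]{azais2009}
J.-M.~Aza\"is and M.~Wschebor.
\emph{Level Sets and Extrema of Random Processes and Fields}.
Wiley, 2009.

\bibitem[Butucea et~al.(2022)]{butucea2022}
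C.~Butucea, J.-F.~Delmas, A.~Dutfoy, and C.~Hardy.
Off-the-grid learning of mixtures from a continuous dictionary.
arXiv:2207.00171, 2022.

\bibitem[Cao et~al.(2026)]{cao2026}
D.~Y.~Cao, A.~Y.~Chen, K.~Sridharan, and Y.~Wu.
On the robustness of Langevin dynamics to score function error.
arXiv:2603.11319, 2026.

\bibitem[Cheng et~al.(2018)]{cheng2018}
X.~Cheng, N.~S.~Chatterji, P.~L.~Bartlett, and M.~I.~Jordan.
Underdamped Langevin MCMC: a non-asymptotic analysis.
In \emph{Conference on Learning Theory}, 2018.

\bibitem[Lee et~al.(2025)]{lee2025}
S.~Lee, M.~Ramil, and I.~Seo.
Eyring--Kramers law for the underdamped Langevin process.
arXiv:2503.12610, 2025.

\bibitem[Mattingly et~al.(2002)]{mattingly2002}
J.~C.~Mattingly, A.~M.~Stuart, and D.~J.~Higham.
Ergodicity for SDEs and approximations: locally Lipschitz vector fields and degenerate noise.
\emph{Stochastic Processes and their Applications}, 101(2):185--232, 2002.

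\bibitem[Pavliotis(2014)]{pavliotis2014}
G.~A.~Pavliotis.
\emph{Stochastic Processes and Applications}.
Springer, 2014.

\bibitem[Rice(1944--45)]{rice1944}
S.~O.~Rice.
Mathematical analysis of random noise.
\emph{Bell System Technical Journal}, 23:282--332, 1944, and 24:46--156, 1945.

\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Technical preliminaries}

\subsection{Concentration}

The only concentration inequality we use is Chernoff's bound for a sum of squares.

\begin{lemma}\label{lem:chernoff}
Fix $\xi\ge0$ and $\varepsilon>0$. If $X\sim\N(\mu,I_d)$ with $\norm\mu=\xi\sqrt d$, then
\[
\Prob\Big(\big|\norm X^2-(1+\xi^2)d\big|\ge\varepsilon d\Big)\le e^{-\Omega(d)}.
\]
\end{lemma}

\begin{proof}
Rotate so that $\mu=(\xi,\dots,\xi)$. Then $\norm X^2-(1+\xi^2)d$ is a sum of $d$ independent copies of a centered variable $Y$ whose moment generating function is finite near $0$. For small $\lambda>0$ we have $\E e^{\pm\lambda Y}=1+O(\lambda^2)\le e^{\lambda\varepsilon/2}$, so Markov's inequality bounds the probability by $2e^{-\lambda\varepsilon d/2}$.
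\end{proof}

\subsection{Radial perturbations}

Fix $b>0$ and a profile $\varphi\in C^\infty(\R)$ that vanishes on $[b^2,\infty)$, both independent of $d$. Given centers $z_1,\dots,z_n$ for which the balls $\Ball(z_i,b\sqrt d)$ are disjoint, define
\begin{equation}\label{eq:construction}
W(x):=d\sum_{i=1}^n\varphi\Big(\frac{\norm{x-z_i}^2}{d}\Big),\qquad
\Vhat:=V+W,\qquad
S:=\bigcup_{i=1}^n\Ball(z_i,b\sqrt d).
\end{equation}
All three theorems use a potential of this form.

\begin{lemma}\label{lem:bump}
The function $W$ is smooth and has the following properties.
\begin{enumerate}[label=\emph{(\alph*)},leftmargin=*,itemsep=1pt]
\item $|W|\le Cd$, $\norm{\nabla W}\le C\sqrt d$ and $\norm{\nabla^2W}_{\rm op}\le C$, where $C$ depends only on $\varphi$ and $b$.
\item If $\ptar(S)\le e^{-\Omega(d)}$, then $\Vhat$ has exponentially small errors.
\item If $W\ge0$, then $\TV(\pihat,\ptar)\le\ptar(S)$.
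\end{enumerate}
\end{lemma}

\begin{proof}
Each summand is smooth and vanishes with all its derivatives off its own ball. On the $i$th ball, put $y=x-z_i$ and $\sigma=\norm y^2/d\in[0,b^2)$. Then
\[
W=d\,\varphi(\sigma),\qquad
\nabla W=2\varphi'(\sigma)\,y,\qquad
\nabla^2W=2\varphi'(\sigma)I_d+4\varphi''(\sigma)\,yy^\top/d,
\]
which gives (a). Both $L^p$ errors are consequently at most $Cd\,\ptar(S)^{1/p}$, which gives (b). If $W\ge0$, then $\int e^{-\beta\Vhat}\le\int e^{-\beta V}$, so the densities satisfy $\pihat\ge\ptar$ off $S$. Hence $\TV(\pihat,\ptar)=\int(\ptar-\pihat)_+\le\ptar(S)$.
\end{proof}

\section{The exit-time lemma}\label{app:exit}

The next lemma contains all of the dynamics needed for trapping. It takes the place of Lemma~C.1 of \citet{ananth2026}.

\begin{lemma}\label{lem:exit}
Let $\beta=1$, $\gamma\ge0$, $\omega,r,s,T>0$ and $w\in\R^d$. Suppose that $\Fhat$ is Lipschitz and that $\Fhat(x)=-\omega^2(x-w)$ whenever $\norm{x-w}\le r$. Start \eqref{eq:langevin} from a deterministic point with
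\begin{equation}\label{eq:margin}
\norm{x_0-w}+\frac{\norm{v_0}+3s}{\omega}\le r,
\end{equation}
and let $\tau:=\inf\{t\ge0:\norm{x_t-w}\ge r\}$. Then
\[
\Prob(\tau\le T)\le(2+\omega T\sqrt d)\,2^{d/2}\,e^{-s^2/4}.
\]
\end{lemma}

\begin{proof}
Using the Brownian motion of \eqref{eq:langevin} and an independent $(Q_0,U_0)\sim\N(0,I_{2d})$, solve
\[
\dd Q_t=\omega U_t\,\dd t,\qquad
\dd U_t=-\omega Q_t\,\dd t-\gamma U_t\,\dd t+\sqrt{2\gamma}\,\dd B_t.
\]
The $d$ coordinate pairs are independent centered Gaussians. The covariance of each solves
\[
\dot\Sigma=A\Sigma+\Sigma A^\top+\Gamma,\qquad \Sigma_0=I_2,\qquad
A=\begin{pmatrix}0&\omega\\-\omega&-\gamma\end{pmatrix},\quad
\Gamma=\begin{pmatrix}0&0\\0&2\gamma\end{pmatrix}.
\]
Since $A+A^\top+\Gamma=0$, we have $(Q_t,U_t)\sim\N(0,I_{2d})$ for every $t$.

\medskip\noindent\textbf{The difference does not gain energy:}
Put $q_t:=\omega(x_t-w)-Q_t$ and $u_t:=v_t-U_t$. The noise cancels, and until time $\tau$,
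\[
\dot q=\omega u,\qquad \dot u=-\omega q-\gamma u,\qquad\text{so}\qquad
\frac{\dd}{\dd t}\big(\norm q^2+\norm u^2\big)=-2\gamma\norm u^2\le0.
\]
On the event $\{\tau\le T\}$ we thus have $\norm{q_\tau}\le\norm{q_0}+\norm{u_0}$, and therefore
\[
\omega r=\norm{q_\tau+Q_\tau}
\le\omega\norm{x_0-w}+\norm{v_0}+\norm{Q_0}+\norm{U_0}+\norm{Q_\tau}.
\]
By \eqref{eq:margin}, at least one of $\norm{Q_0}$, $\norm{U_0}$, $\norm{Q_\tau}$ is then at least $s$.

\medskip\noindent\textbf{The stationary path stays small:}
Let $f(y):=e^{\norm y^2/4}$. The path $Q$ is continuously differentiable, and $\frac{\dd}{\dd t}f(Q_t)=\frac\omega2\inner{Q_t}{U_t}f(Q_t)$. By the fundamental theorem of calculus,
\[
M:=f(U_0)+f(Q_0)+\frac\omega2\int_0^T\big|\inner{Q_t}{U_t}\big|\,f(Q_t)\,\dd t
\]
is an upper bound for $f(U_0)$ and for every $f(Q_t)$ with $t\le T$. So $\tau\le T$ implies $M\ge e^{s^2/4}$.

The product of $f$ and the density of $\N(0,I_d)$ is $2^{d/2}$ times the density of $\N(0,2I_d)$. Hence $\E f(U_0)=\E f(Q_0)=2^{d/2}$. With $G,G'$ independent standard Gaussian vectors, the same identity gives
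\[
\E\big[|\inner{Q_t}{U_t}|\,f(Q_t)\big]=2^{d/2}\,\E\big|\inner{\sqrt2\,G}{G'}\big|\le2^{d/2}\sqrt{2d},
\]
because $\E\inner G{G'}^2=d$. Thus $\E M\le(2+\omega T\sqrt d)\,2^{d/2}$, and Markov's inequality finishes the proof.
\end{proof}

We now choose the spring in \eqref{eq:construction} so that the lemma applies.

\begin{corollary}\label{cor:spring}
Fix $\xi,c>0$ and $0\le\rho<b$. There are $\omega\ge1$ and a profile $\varphi$, depending only on these four numbers, with the following property. Let $V$ be as in \eqref{eq:harmonic}, and let the centers in \eqref{eq:construction} satisfy $\norm{z_i-\mu}\le\xi\sqrt d$. Then $W\ge0$, and $W$ and $\nabla W$ vanish at every $z_i$. If the initial condition satisfies
\begin{equation}\label{eq:good}
\min_i\norm{x_0-z_i}\le\rho\sqrt d,\qquad\norm{v_0}\le2\sqrt d
\end{equation}
with probability at least $1-\eta$, then for all $\gamma\ge0$ and $0\le T\le e^{cd}$,
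\begin{equation}\label{eq:tv}
\TV(\pihat_T,\ptar)\ge1-\eta-(2+\omega)e^{-d}-\ptar(S).
\end{equation}
\end{corollary}

\begin{proof}
Put $m:=(b-\rho)/4$ and $k:=2\sqrt{c+2}$. Take $\omega\ge1$ large enough that $\xi/\omega^2\le m$ and $(2+3k)/\omega\le m$. Let
\[
\varphi(\sigma):=\tfrac12(\omega^2-1)\,\sigma\,\psi(\sigma),
\]
where $\psi:\R\to[0,1]$ is smooth, equals $1$ for $\sigma\le(\rho+3m)^2$, and equals $0$ for $\sigma\ge b^2$. Then $W\ge0$, and $W(x)=\frac12(\omega^2-1)\norm{x-z_i}^2$ within distance $(\rho+3m)\sqrt d$ of $z_i$. In particular, $W$ and $\nabla W$ vanish at $z_i$.

Condition on an initial point satisfying \eqref{eq:good}. Let $z_i$ be a center nearest to $x_0$, and define $w$ by \eqref{eq:spring} with $z=z_i$, so that $\norm{w-z_i}\le m\sqrt d$. Set $r:=(\rho+2m)\sqrt d$ and $s:=k\sqrt d$. The closed ball of radius $r$ about $w$ lies within distance $(\rho+3m)\sqrt d$ of $z_i$. It is therefore contained in $S$, and $\Fhat(x)=-\omega^2(x-w)$ on it by \eqref{eq:spring}. Condition \eqref{eq:margin} holds because $\norm{x_0-w}\le(\rho+m)\sqrt d$ and $(\norm{v_0}+3s)/\omega\le m\sqrt d$.

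By Lemma~\ref{lem:exit}, the probability of leaving $S$ by time $e^{cd}$ is at most
\[
(2+\omega e^{cd}\sqrt d)\,2^{d/2}e^{-(c+2)d}\le(2+\omega)e^{-d},
\]
where we used $\sqrt d\,2^{d/2}\le2^d\le e^d$. Averaging over the initial point gives $\pihat_T(S)\ge1-\eta-(2+\omega)e^{-d}$. Subtracting $\ptar(S)$ proves \eqref{eq:tv}.
\end{proof}

\section{Proof of trapping from a displaced initialization}\label{app:trap}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
Choose constants $1<\rho<b<\sqrt{1+\xi^2}$, and take the potential of Corollary~\ref{cor:spring} with the single center $z_1=0$. Since $b^2<1+\xi^2$, Lemma~\ref{lem:chernoff} gives $\ptar(S)\le e^{-\Omega(d)}$. Lemma~\ref{lem:bump} now gives the Hessian bound and parts (i) and (iii). Since $\rho>1$, Lemma~\ref{lem:chernoff} for centered Gaussians shows that \eqref{eq:good} fails with probability at most $e^{-\Omega(d)}$. Part (ii) follows from \eqref{eq:tv}.
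\end{proof}

\begin{remark}
For $\xi>5$ we may take $\rho=2$ and $b=3$. Then \eqref{eq:tv} holds with $\eta=0$ for every deterministic start with $\norm{x_0},\norm{v_0}\le2\sqrt d$. This gives the conclusion of Corollary~D.1 of \citet{ananth2026} for our potential.
\end{remark}

\section{Proof of trapping from the training data}\label{app:data}

\begin{proof}[Proof of Theorem~\ref{thm:data}]
If $z,z'$ are independent samples from $\ptar$, then $(z-z')/\sqrt2\sim\N(0,I_d)$. By Lemma~\ref{lem:chernoff},
\[
\delta:=\Prob\big(\norm{z-z'}<\sqrt d\big)\le e^{-\Omega(d)}.
\]
Let $S:=\bigcup_i\Ball(z_i,\frac12\sqrt d)$. Since $\ptar(S)$ is the chance that a fresh sample falls in $S$, its mean over the training set is at most $n\delta$. Consider the three events
\[
\min_{i\ne j}\norm{z_i-z_j}\ge\sqrt d,\qquad
\max_i\norm{z_i-\mu}\le2\sqrt d,\qquad
\ptar(S)\le\sqrt\delta.
\]
By union bounds and Lemma~\ref{lem:chernoff}, the first two fail with probabilities at most $n^2\delta$ and $ne^{-\Omega(d)}$. By Markov's inequality, the third fails with probability at most $n\sqrt\delta$. As $n=e^{o(d)}$, all three hold with probability at least $1-e^{-\Omega(d)}$.

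Fix such a training set. The balls forming $S$ are disjoint, so Corollary~\ref{cor:spring} applies with $\xi=2$, $\rho=0$ and $b=\frac12$. It gives $W\ge0$ and part (i). Lemma~\ref{lem:bump} gives the Hessian bound and parts (ii) and (iv). Finally, $x_0$ is one of the centers, so \eqref{eq:good} fails only if $\norm{v_0}>2\sqrt d$. This has probability at most $e^{-\Omega(d)}$, and \eqref{eq:tv} gives part (iii).
\end{proof}

\section{Proof of equilibrium mismatch}\label{app:mismatch}

We normalize $\inf V=0$. The following are Assumptions~F.1 and~F.2 of \citet{ananth2026}.

\begin{assumption}[Confinement]\label{ass:confine}
The potential $V$ is smooth, with $\sup_x\norm{\nabla^2V(x)}_{\rm op}\le L$. For some $a\in(0,1)$ and $b_0\ge0$, every $x\in\R^d$ satisfies
\begin{equation}\label{eq:confine}
\tfrac12\inner{x}{\nabla V(x)}\ge aV(x)+\frac{\gamma^2a(2-a)}{8(1-a)}\norm x^2-b_0.
\end{equation}
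\end{assumption}

\begin{assumption}[Concentration and extensivity]\label{ass:conc}
For some point $\bar x$ and dimension-independent constants $R\ge\theta>0$ and $\kappa,\Lambda>0$, the ball $K:=\Ball(\bar x,R\sqrt d)$ has $\ptar(K)\ge1-e^{-\kappa d}$, and $V\le\Lambda d$ within distance $(R+3\theta)\sqrt d$ of $\bar x$.
\end{assumption}

We keep the well used by \citet{ananth2026} and replace their estimates of normalizing constants by a single ratio of integrals. Like them, we take ergodicity from the following result. It plays no part in Theorems~\ref{thm:trap} and~\ref{thm:data}.

\begin{theorem}[{\citealp[Theorem~3.2]{mattingly2002}}]\label{thm:msh}
Let $\beta,\gamma>0$. Suppose that a smooth potential $\Phi\ge0$ satisfies \eqref{eq:confine} in place of $V$, for some $a\in(0,1)$ and $b_0\ge0$. Then Langevin dynamics with force $-\nabla\Phi$ has a unique invariant probability measure $\Pi$. There are $C,\lambda>0$ such that, from every deterministic $(x_0,v_0)$ and for all $t\ge0$,
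\[
\TV\big(\mathrm{Law}(x_t,v_t),\Pi\big)\le C\big(1+\Phi(x_0)+\norm{x_0}^2+\norm{v_0}^2\big)e^{-\lambda t}.
\]
\end{theorem}

The Gibbs measure proportional to $e^{-\beta(\Phi(x)+\norm v^2/2)}$ is invariant \citep[Chapter~6]{pavliotis2014}, so it equals $\Pi$.

\begin{proof}[Proof of Theorem~\ref{thm:mismatch}]
\textbf{Construction:}
Use \eqref{eq:construction} with $b=2\theta$ and one center $z_1$ at distance $(R+2\theta)\sqrt d$ from $\bar x$. Put
\[
D:=\frac{\beta\Lambda+\log(R/\theta)+\kappa_2}{\beta},
\]
and choose a smooth $\varphi:\R\to[-D,0]$ that equals $-D$ on $(-\infty,\theta^2]$ and $0$ on $[4\theta^2,\infty)$. Then $\norm{\Vhat-V}_\infty=Dd$. The ball $S=\Ball(z_1,2\theta\sqrt d)$ is disjoint from $K$, so $\ptar(S)\le e^{-\kappa d}$. This proves the last sentence of the theorem, and Lemma~\ref{lem:bump} gives the Hessian bound and part (i).

\medskip\noindent\textbf{Mismatch:}
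On $K$ we have $\Vhat=V\ge0$. On $S_0:=\Ball(z_1,\theta\sqrt d)$ we have $\Vhat\le(\Lambda-D)d$ by Assumption~\ref{ass:conc}. Therefore
\[
\pihat(K)\le\frac{\int_Ke^{-\beta\Vhat}}{\int_{S_0}e^{-\beta\Vhat}}
\le\Big(\frac R\theta\Big)^de^{\beta(\Lambda-D)d}=e^{-\kappa_2d},
\]
and $\TV(\pihat,\ptar)\ge\ptar(K)-\pihat(K)\ge1-e^{-\kappa d}-e^{-\kappa_2d}$.

\medskip\noindent\textbf{Ergodicity:}
The potential $\Phi:=\Vhat+Dd$ is nonnegative and has force $\Fhat$. Since $W$ is smooth and compactly supported, replacing $V$ by $\Phi$ changes each side of \eqref{eq:confine} by a bounded amount. So $\Phi$ satisfies \eqref{eq:confine} with a larger $b_0$, and Theorem~\ref{thm:msh} completes part (ii). Total variation is at most $1$, so dominated convergence extends $\TV(\pihat_t,\pihat)\to0$ from deterministic starts to every initial law. Part (iii) follows by the triangle inequality.
\end{proof}

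\end{document}
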